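# Sensor Selection for Kalman Filtering of a Fixed Plant: A Complexity Dichotomy, Algorithms and Limitations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choosing sensors within a budget so as to minimize the trace of the steady state *a priori* or *a posteriori* error covariance of a Kalman filter is known to be NP-hard. The known reductions build special plants of growing dimension. We determine the complexity separately for each rational plant $(A,W)$ with $(A,W^{1/2})$ stabilizable. Let $d$ be the dimension of the subspace reached by the process noise. Let $r=d$ for the *a posteriori* error, let $r$ be the rank of $A$ on that subspace for the *a priori* error, and put $\nu=r(d-1)$.

For independent nonsingular sensor noises and identical costs, the problem is solvable in polynomial time if $\nu=0$ and is NP-hard otherwise. For the same noises, $\nu>0$ and $q$ sensors of arbitrary costs, we compute a $(1+\varepsilon)$-approximation in time $(q/\varepsilon)^{O(\nu)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, the exponent of $1/\varepsilon$ is optimal for every such plant, up to an absolute constant factor. For correlated nonsingular noises and $r\ge1$, we find the exact threshold of constant-factor approximability of each plant, assuming P $\ne$ NP.

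*Key words:* Sensor selection; Kalman filters; Complexity dichotomy; Approximation schemes; Riccati equations.

## 1 Introduction

The accuracy of a state estimator is limited by the sensors installed on the plant. When the sensors are chosen once, under a budget, and judged by the steady state error of the Kalman filter, one obtains the priori and posteriori *Kalman filtering sensor selection (KFSS)* problems. See [3] for a survey.

In [15], Zhang, Ayoub and Sundaram proved that both problems are NP-hard. Their Theorem 1 uses identical costs and unstable plants that encode a hitting set instance. Their Theorem 2 uses unequal costs and stable plants with one state for each item of a knapsack instance. In [14], Ye, Woodford, Roy and Sundaram strengthened these results: unless P = NP, neither problem has a polynomial-time constant-factor approximation, even for stable plants and identical costs. In all of these reductions the plant is chosen by the reduction and grows with the instance. A designer, however, is given one plant, which may have few states and many candidate sensors. The above results do not say whether the problem is hard for that plant.

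The role of dimension has been studied for static estimation. In [6], the authors gave a randomized approximation scheme for experimental design under matroid constraints, with running time $q^{O(d\log d/\varepsilon^2)}$ for $q$ vectors in dimension $d$. In [4], the authors proved strong inapproximability under partition constraints when the dimension grows. In [16], a one-step problem of moving range sensors around a planar target was proved NP-hard by a reduction from number partitioning. These works do not treat the steady state Riccati equation.

In this paper, we fix an arbitrary plant and take only the sensors, their costs and the budget as input. We attach to the plant the integer $\nu=r(d-1)$ (Definition 2), and make three contributions. Sensor noise covariances are nonsingular throughout.

First, we prove a dichotomy for independent noises and identical costs (Theorem 1). The problem is solvable in polynomial time if $\nu=0$. For every other plant it is NP-hard, even with scalar sensors of unit noise variance. In particular, if $W\succ0$, $A\ne0$ and there are at least two states, both problems are NP-hard. This contains both hardness theorems of [15].

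Second, for independent noises and $\nu>0$, we determine how the running time depends on the accuracy. We give a deterministic $(1+\varepsilon)$-approximation for arbitrary costs whose running time is $(q/\varepsilon)^{8\nu}$ times a polynomial (Theorem 2). Under the Exponential Time Hypothesis (ETH), each such plant requires an exponent $\Omega(\nu)$ on $1/\varepsilon$ (Theorem 3).

Third, we show that independence is needed for such a scheme. With correlated noises and $r\ge1$, it is NP-hard to achieve any constant ratio smaller than the ratio between the error without measurements and the error with perfect measurements (Theorem 4). This adapts the reduction of [14] and gives a sharp form of its conclusion for each plant.

Section 2 states the problems and defines $\nu$. Section 3 proves the dichotomy, Section 4 gives the algorithm, and Section 5 contains the lower bounds on approximation. Section 6 concludes.

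### 1.1 Notation and Terminology

We write $\succeq$ for the positive semidefinite order and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A matrix is stable if its eigenvalues lie in the open unit disk. Input numbers are rational and written in binary, and $L$ is the length of the input. In the theorems and proofs, constants hidden in $O(\cdot)$ may depend on the plant. An *absolute* constant does not. The accuracy $\varepsilon$ is the reciprocal of a positive integer.

## 2 Problem Formulation

Consider the system and the $q$ candidate sensors

$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],\quad i=1,\dots,q,$$

where $x[k]\in\mathbb R^n$. The process $w$ and the stacked process $v$ are independent, zero-mean, white and Gaussian, with covariances $W\succeq0$ and $V\succ0$. A *plant* is a rational pair $(A,W)$ such that $(A,W^{1/2})$ is stabilizable. Sensor $i$ has cost $b_i\ge0$, and the budget is $B\ge0$.

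For a set $S$ of sensors, let $C_S$ be the stacked measurement matrix and $V_S$ the corresponding principal submatrix of $V$. The information matrix of $S$ is $R(S)=C_S^TV_S^{-1}C_S$, with $R(\emptyset)=0$. The noises are *independent* if $V=\operatorname{diag}(V_1,\dots,V_q)$. In that case $R(S)=\sum_{i\in S}R_i$, where $R_i=C_i^TV_i^{-1}C_i$.

For $X,R\succeq0$, define $\pi_R(X)=(I+XR)^{-1}X$. This equals $(X^{-1}+R)^{-1}$ when $X\succ0$, so by continuity it is nondecreasing in $X$ and nonincreasing in $R$. The covariance recursion of the filter, started from zero, is

$$\Sigma_0=0,\qquad \Sigma_{k+1}=A\,\pi_R(\Sigma_k)A^T+W. \tag{1}$$

Its iterates are nondecreasing in $k$ and nonincreasing in $R$. We use the following standard facts.

**Lemma 1 ([1,10])** *Let $(A,W^{1/2})$ be stabilizable and $(A,R)$ detectable. Then (1) converges to its unique positive semidefinite fixed point $\Sigma(R)$. With $P(R)=\pi_R(\Sigma(R))$, the matrix $A(I-P(R)R)$ is stable. If $(A,W^{1/2})$ is controllable, then $\Sigma(R)\succ0$.*

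The matrices $\Sigma(R)$ and $P(R)$ are the steady state *a priori* and *a posteriori* error covariances. Put $f(R)=\operatorname{trace}\Sigma(R)$ for the priori problem and $f(R)=\operatorname{trace}P(R)$ for the posteriori problem. Put $f(R)=\infty$ if $(A,R)$ is not detectable. The function $f$ is nonincreasing in $R$.

**Definition 1 (Feasible Selection)** *A set $S$ is feasible if $\sum_{i\in S}b_i\le B$ and $f(R(S))<\infty$.*

**Problem 1 (KFSS for a Fixed Plant)** *Fix a plant and one of the two criteria. Given $C_1,\dots,C_q$, $V$, the costs and the budget, find a feasible $S$ minimizing $f(R(S))$, or report that none exists.*

**Definition 2 (Index)** *Let $\mathcal X$ be the column space of $[W\ \ AW\ \cdots\ A^{n-1}W]$, and let $d=\dim\mathcal X$. Put $r=\dim A\mathcal X$ for the priori problem and $r=d$ for the posteriori problem. The index is $\nu=r(d-1)$.*

For example, if $W\succ0$, the priori index is $(n-1)\operatorname{rank}A$ and the posteriori index is $n(n-1)$. If $d=0$, then $W=0$, $A$ is stable and $f\equiv0$. Otherwise we can restrict the plant to $\mathcal X$.

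**Lemma 2** *Let $d\ge1$, and let the columns of $U$ be a rational basis of $\mathcal X$. Define $A_1,W_1$ by $AU=UA_1$ and $W=UW_1U^T$. Then $(A_1,W_1^{1/2})$ is controllable, and $(A,R)$ is detectable if and only if $(A_1,U^TRU)$ is. In that case*

$$f(R)=\kappa+\operatorname{trace}\big(MP_1(U^TRU)M^T\big),$$

*where $P_1$ is the a posteriori covariance of $(A_1,W_1)$. Here $(M,\kappa)=(AU,\operatorname{trace}W)$ for the priori problem and $(M,\kappa)=(U,0)$ for the posteriori problem.*

**PROOF.** Controllability follows from the definition of $\mathcal X$. By stabilizability, $A$ induces a stable map on $\mathbb R^n/\mathcal X$. Thus every eigenvector of $A$ whose eigenvalue has modulus at least one lies in the complexification of $\mathcal X$. The eigenvector test then gives the claim on detectability.

Since $\pi_R(UXU^T)=U\pi_{U^TRU}(X)U^T$, the iterates (1) of the two plants are related by $X\mapsto UXU^T$. Taking limits and using $\Sigma=APA^T+W$ gives the formula. □

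Every measurement matrix $C'$ for the restricted plant has the form $CU$, with $C=C'(U^TU)^{-1}U^T$. Instances therefore translate in both directions without changing the noises, costs or budget. In the remaining proofs we work with the restricted plant and drop the subscripts. Thus $A$ is $d\times d$, $(A,W^{1/2})$ is controllable, and

$$f(R)=\kappa+\operatorname{trace}(MP(R)M^T),\qquad \operatorname{rank}M=r,\qquad \ker M\subseteq\ker A. \tag{2}$$

## 3 Complexity of the KFSS Problems for a Fixed Plant

For an arbitrary plant there is no convenient formula for $f$, so we use its expansion at $R=I$. We will construct sensors for which the linear term is the same for all relevant selections, while the quadratic term detects whether a subset sum equation holds.

### 3.1 Curvature of the Cost Function

Convexity in the information matrix underlies relaxations such as those of [13]. We need a quantitative version that identifies directions of strictly positive curvature.

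**Lemma 3** *Let $r\ge1$. There are a matrix $G\succeq0$ of rank $r$, a quadratic form $H$ and a constant $c_0>0$ such that, for symmetric $X$ near zero,*

$$f(I+X)=f(I)-\operatorname{trace}(GX)+H(X)+O(\|X\|^3), \tag{3}$$

*and $H(X)\ge c_0\|GX\|^2$ for all symmetric $X$. The function $f$ is smooth near $I$. The number $f(I)$ and the entries of $G$ are algebraic.*

**PROOF.** By controllability, $[A\ \ W^{1/2}]$ has full row rank. Hence $\varphi(Y)=(AY^{-1}A^T+W)^{-1}$ is defined for all $Y\succ0$, and

$$x^T\varphi(Y)x=\min\{u^TYu+\|w\|^2:\ Au+W^{1/2}w=x\}.$$

The right side is a minimum of affine functions of $Y$, so $\varphi$ is concave in the semidefinite order. By Lemma 1, for $R\succ0$ the matrix $Y(R)=P(R)^{-1}$ is the unique positive definite solution of

$$Y=\varphi(Y)+R. \tag{4}$$

Write $\Sigma=\Sigma(I)$, $P=P(I)$ and $\Psi=\Sigma^{-1}AP$. The derivative of $\varphi$ at $P^{-1}$ is $Z\mapsto\Psi Z\Psi^T$. The matrix $\Psi$ is similar to $AP\Sigma^{-1}=A(I-P)$, so it is stable by Lemma 1. The implicit function theorem therefore shows that $Y(R)$ is smooth near $I$.

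Write $Y(I+X)=P^{-1}+Y_1+Y_2+O(\|X\|^3)$, with $Y_1$ linear and $Y_2$ quadratic in $X$. Equation (4) gives

$$Y_1-\Psi Y_1\Psi^T=X,\qquad Y_2-\Psi Y_2\Psi^T=\tfrac12\varphi''(P^{-1})[Y_1,Y_1]\preceq0.$$

Since $\Psi$ is stable, $Y_1=\sum_{j\ge0}\Psi^jX(\Psi^T)^j$ and $Y_2\preceq0$. Put $J=MP$. Expanding $Y(I+X)^{-1}$ in (2) gives (3), with

$$G=\sum_{j\ge0}(\Psi^T)^jJ^TJ\Psi^j,\qquad H(X)=\operatorname{trace}(JY_1PY_1J^T)-\operatorname{trace}(JY_2J^T).$$

In particular, $H(X)\ge\lambda_{\min}(P)\|JY_1\|^2$.

The inclusion $\ker M\subseteq\ker A$ implies $\ker J\subseteq\ker\Psi$. Hence $\ker G=\ker J$, and $G$ has rank $r$. It also follows that $\Psi=Z_1J$ and $G=Z_2J$ for some fixed matrices $Z_1,Z_2$. Therefore

$$GX=Z_2(JY_1)-GZ_1(JY_1)\Psi^T.$$

Thus $\|GX\|=O(\|JY_1\|)$, which proves the lower bound on $H$.

Finally, $\Sigma$ is the unique solution of a system of polynomial equations and inequalities with rational coefficients, so its entries are algebraic. The same then holds for $P$, for $f(I)$, and for the unique solution $G$ of $G=\Psi^TG\Psi+J^TJ$. □

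### 3.2 The Dichotomy

Suppose $\nu>0$, so that $d\ge2$ and $r\ge1$. Put

$$m_1=\min\{r,\lfloor d/2\rfloor\},\qquad m_2=d-m_1.$$

Then $m_1\ge r/3$ and $m_2\ge d/2$, so $m_1m_2\ge\nu/6$. We reduce from the following problem.

**Problem 2 (Rank-One Subset Sum)** *Given $\alpha_u\in\mathbb Z^{m_1}\setminus\{0\}$ and $\beta_u\in\mathbb Z^{m_2}$ for $u=1,\dots,p$, and $T\in\mathbb Z^{m_1\times m_2}$, decide whether some $z\in\{0,1\}^p$ satisfies $\sum_uz_u\alpha_u\beta_u^T=T$.*

**Lemma 4** *Let $\nu>0$. There are constants $\Lambda_0$ and $c_1>0$ with the following property. Consider an instance of Problem 2, and an integer $\Lambda\ge\Lambda_0$ that bounds $p$ and the absolute values of the entries of $T$ and of each $\alpha_u\beta_u^T$. One can construct in polynomial time a KFSS instance with scalar sensors, $V=I$ and unit costs such that:*

*(i) if Problem 2 has a solution, some feasible $S$ satisfies $f(R(S))\le f(I)+c_1\Lambda^{-32}$;*

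*(ii) from any feasible $S$ with $f(R(S))\le f(I)+3c_1\Lambda^{-32}$, a solution of Problem 2 can be obtained in polynomial time.*

**PROOF.** We first use real sensor coefficients and round them at the end. Throughout, $\Lambda_0$ is sufficiently large.

*Construction.* Let $D=\operatorname{diag}(I_r,0)$, and fix an invertible algebraic matrix $\Gamma$ with $\Gamma^TG\Gamma=D$. Fix an algebraic orthonormal basis $o_1,\dots,o_d$ with $o_j^TGo_j>0$ for all $j$. For example, choose the basis so that a unit eigenvector of $G$ with positive eigenvalue has all coordinates equal to $d^{-1/2}$.

Put $\delta=\Lambda^{-4}$ and $\eta=\Lambda^{-12}$. In $\mathbb R^d=\mathbb R^{m_1}\oplus\mathbb R^{m_2}$, define

$$a_u=\begin{bmatrix}\alpha_u/\|\alpha_u\|\\0\end{bmatrix},\qquad g_u=\begin{bmatrix}0\\ \|\alpha_u\|\beta_u\end{bmatrix},\qquad a_u'=\frac{a_u+\delta g_u}{(1+\delta^2g_u^TDg_u)^{1/2}},$$

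$$X_0=\sum_{u=1}^pa_ua_u^T+\delta\begin{bmatrix}0&T\\T^T&0\end{bmatrix}.$$

Both $\|g_u\|$ and $\|X_0\|$ are $O(\Lambda)$. Since $m_1\le r$ and $D$ is diagonal,

$$a_u^TDa_u=a_u'^TDa_u'=1,\qquad \operatorname{trace}(DX_0)=p. \tag{5}$$

Moreover,

$$a_u'a_u'^T=a_ua_u^T+\delta(a_ug_u^T+g_ua_u^T)+O(\delta^2\Lambda^2). \tag{6}$$

There are $d+2p$ sensors, whose measurement rows are the transposes of the following vectors:

- the *anchors* $(I-\eta\Gamma X_0\Gamma^T)^{1/2}o_j$, for $j=1,\dots,d$;
- the *off sensors* $\sqrt\eta\,\Gamma a_u$ and the *on sensors* $\sqrt\eta\,\Gamma a_u'$, for $u=1,\dots,p$.

The budget is $B=d+p$. Adding sensors cannot increase $f$, so we enlarge any given selection to exactly $B$ sensors.

*The anchors are needed.* Suppose $S$ omits anchor $j$. Then, for every $t\in(0,1]$,

$$R(S)\preceq I-t\,o_jo_j^T+O(\eta\Lambda)I.$$

Fix a sufficiently small constant $t$. By monotonicity and (3),

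$$f(R(S))\ge f(I)+t\,o_j^TGo_j-O(t^2)-O(\eta\Lambda).$$

This exceeds $f(I)$ by a positive constant independent of the instance.

*Selections containing all anchors.* Such a selection contains exactly $p$ other sensors. Let $z_u$ and $z_u'$ indicate whether the on sensor and the off sensor of $u$, respectively, are selected. Then $R(S)=I+\eta\Gamma\Delta\Gamma^T$, where

$$\Delta=\sum_u\big(z_ua_u'a_u'^T+z_u'a_ua_u^T\big)-X_0.$$

By (5), $\operatorname{trace}(G\Gamma\Delta\Gamma^T)=\operatorname{trace}(D\Delta)=0$. Since $\|\Delta\|=O(\Lambda)$, equation (3) becomes

$$f(R(S))=f(I)+\eta^2H(\Gamma\Delta\Gamma^T)+O(\Lambda^{-33}). \tag{7}$$

The errors in (6) sum to $O(\delta^2\Lambda^3)=O(\delta/\Lambda)$. Hence, whatever the values of $z_u'$, the upper right $m_1\times m_2$ block of $\Delta$ equals

$$\delta\Big(\sum_uz_u\alpha_u\beta_u^T-T\Big)+O(\delta/\Lambda). \tag{8}$$

If $z$ solves Problem 2, choose $z_u'=1-z_u$. Then (6) gives $\Delta=O(\delta/\Lambda)$, and (7) gives $f(R(S))\le f(I)+O(\Lambda^{-33})$.

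If $z$ is not a solution, the integer matrix in (8) is nonzero. This block lies in the first $r$ rows, so $\|D\Delta\|\ge\delta/2$. Since $G\Gamma\Delta\Gamma^T=\Gamma^{-T}D\Delta\Gamma^T$, Lemma 3 bounds $H(\Gamma\Delta\Gamma^T)$ below by a positive constant times $\delta^2$. As $\eta^2\delta^2=\Lambda^{-32}$, equation (7) gives

$$f(R(S))\ge f(I)+c_2\Lambda^{-32}$$

for a constant $c_2>0$.

*Rounding.* Replace each sensor coefficient by a rational number within $\Lambda^{-34}$ of it. This takes polynomial time. Indeed, the coefficients are formed from the input and fixed algebraic numbers by arithmetic operations, square roots of numbers at least one, and one matrix square root near $I$, which is given by a geometrically convergent binomial series.

Rounding changes each $R(S)$ by $O(\Lambda^{-33})$. The argument for a missing anchor is unaffected. Since $f$ is Lipschitz near $I$, the other estimates change by $O(\Lambda^{-33})$. Both claims follow with any rational $c_1\in(0,c_2/4)$, and the solution in (ii) is the vector $z$. □

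**Theorem 1** *Fix a plant and one of the two criteria. Consider Problem 1 with independent noises and identical costs. If $\nu=0$, it is solvable in polynomial time. If $\nu>0$, it is NP-hard, even when all sensors are scalar and $V=I$.*

**PROOF.** Let $\nu=0$. The case $d=0$ was settled in Section 2. If $d\ge1$ and $r=0$, then (2) gives $M=0$ and $A=0$, so $f$ is finite and constant. Otherwise $d=1$, and each $R_i$ is a scalar. By monotonicity it suffices to take as many sensors as the budget permits, in decreasing order of $R_i$ (compare [15, Proposition 1]). If this selection is infeasible, so is every other.

Let $\nu>0$. The NP-complete subset sum problem [7] is the special case of Problem 2 in which only the $(1,1)$ entries are nonzero. By Lemma 4, an optimal selection yields a solution whenever one exists. The threshold version of Problem 1 is also NP-hard, since we can compute in polynomial time a rational number between the two bounds in Lemma 4. □

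**Corollary 1** *For every plant with $n\ge2$ and $W\succ0$, the posteriori KFSS problem is NP-hard. If also $A\ne0$, the priori KFSS problem is NP-hard. Both statements hold with scalar sensors, $V=I$ and identical costs.*

**Remark 1** The single plant $A=\frac12I_2$, $W=I_2$ already gives Theorems 1 and 2 of [15]. Our hard instances have bounded sensor gains, but their coefficients have polynomially many bits and their gap can be exponentially small. Theorem 2 below shows that the relative gap cannot be made inverse polynomial unless P = NP. Identical costs matter in the easy case: when $d=r=1$, the function $f$ is strictly decreasing, and the problem with arbitrary costs is the 0-1 knapsack problem.

## 4 An Approximation Algorithm

In this section the noises are independent and the costs are arbitrary. An information matrix has about $d^2/2$ free entries. To obtain an exponent of order $dr$, we show that it suffices to preserve its kernel and to control it along one subspace of dimension at most $r$.

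**Lemma 5** *Let $R,R'\succeq0$ have the same kernel, let $f(R)<\infty$, and let $\theta\ge1$. Suppose that for all $u$ in the column space of $P(R)M^T$ and all $x\in\mathbb R^d$,*

$$2x^TRu-x^TR'x\le\theta\,u^TRu. \tag{9}$$

*Then $f(R')\le\theta f(R)$.*

**PROOF.** The kernels agree, so $(A,R')$ is detectable. Write $\Sigma=\Sigma(R)$ and $P=P(R)$. For $y$ in the column space of $M^T$, put $u=Py$, so that $y=\Sigma^{-1}u+Ru$. Then

$$\begin{aligned}
y^T\pi_{R'}(\theta\Sigma)y&=\max_x\big\{2x^Ty-x^T(\theta\Sigma)^{-1}x-x^TR'x\big\}\\
&\le\max_x\big\{2x^T\Sigma^{-1}u-x^T(\theta\Sigma)^{-1}x\big\}+\theta u^TRu\\
&=\theta u^T(\Sigma^{-1}+R)u=\theta y^TPy.
\end{aligned}$$

By (2), the column space of $M^T$ contains that of $A^T$. Hence

$$A\pi_{R'}(\theta\Sigma)A^T+W\preceq\theta APA^T+W\preceq\theta\Sigma.$$

By induction, all iterates (1) for $R'$ are at most $\theta\Sigma$. Thus $P(R')\preceq\pi_{R'}(\theta\Sigma)$. The first estimate now gives $MP(R')M^T\preceq\theta MPM^T$, and (2) completes the proof. □

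Algorithm 1 guesses a few sensors of an optimal selection in order to fix a scaling, an idea used for static design in [6]. It then guesses the subspace in Lemma 5 and runs a rounded dynamic program of the kind used for knapsack [8].

---

**Algorithm 1** Approximation Scheme for a Fixed Plant

**Input:** Matrices $R_1,\dots,R_q$, costs, budget $B$ and accuracy $\varepsilon$

**Output:** A feasible set of sensors, or a report that none exists

1. Set $h=\varepsilon/(10d^3q)$ and $\mathcal F=\{\emptyset\}$.
2. For each set $S_0$ of at most $d$ sensors with $\ell=\operatorname{rank}R(S_0)\ge1$:
   - (a) Compute a rational $d\times\ell$ matrix $E$ with $EE^T\preceq R(S_0)\preceq4EE^T$.
   - (b) Let $S_1=\{i:R_i\preceq d^2R(S_0)\}$. For $i\in S_1$, write $R_i=EQ_iE^T$.
   - (c) For each $\tilde K\in[-1,1]^{\ell\times r}$ with entries in $h\mathbb Z$, round the entries of each $Q_i\tilde K$ down to $h\mathbb Z$, obtaining $Z_i$. For each value of $\sum_{i\in S}Z_i$ attained with $S_0\subseteq S\subseteq S_1$, add a cheapest such $S$ to $\mathcal F$.
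3. Return a feasible member of $\mathcal F$ with the smallest value of $f$, or report that none exists.

---

**Theorem 2** *Fix a plant and a criterion with $\nu>0$. For independent noises and arbitrary costs, Algorithm 1 returns a feasible selection within a factor $1+\varepsilon$ of the optimum whenever a feasible selection exists. Its running time is $O((q/\varepsilon)^{8\nu}L^c)$, where $c$ is an absolute constant.*

**PROOF.** Let $S$ be optimal. If $R(S)=0$, the empty set is optimal as well, so assume $R(S)\ne0$.

*Choice of $S_0$.* We use the classical maximum volume argument (see, e.g., [2]). Write each $R_i$, $i\in S$, as a sum of at most $d$ matrices $vv^T$. Among all these vectors, choose a basis $v_1,\dots,v_\ell$ of their span with maximum volume. Let $S_0\subseteq S$ consist of the sensors that supply it.

By Cramer's rule, each of the vectors $v$ is a combination of the $v_j$ with coefficients in $[-1,1]$. The Cauchy–Schwarz inequality gives $vv^T\preceq d\sum_jv_jv_j^T\preceq dR(S_0)$. Hence $S\subseteq S_1$.

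For $i\in S_1$, the column space of $R_i$ lies in that of $E$. Thus $Q_i$ is well defined and $0\preceq Q_i\preceq4d^2I$. For every $S'$ with $S_0\subseteq S'\subseteq S_1$, the matrix $Q(S')=\sum_{i\in S'}Q_i$ satisfies

$$I\preceq Q(S')\preceq4d^2qI. \tag{10}$$

In particular, $\ker R(S')=\ker E^T=\ker R(S)$.

*Choice of $\tilde K$.* The column space $\mathcal U$ of $E^TP(R(S))M^T$ has dimension at most $r$. Let $K\in\mathbb R^{\ell\times r}$ consist of an orthonormal basis of $\mathcal U$, padded with zero columns. Some grid matrix satisfies $\|K-\tilde K\|\le dh$.

For these choices, $\mathcal F$ contains a set $S'$ with the same rounded sum as $S$ and no larger cost. Put $Q=Q(S)$, $Q'=Q(S')$ and $\Delta=Q-Q'$. Each entry of $\Delta\tilde K$ has absolute value at most $qh$, and $\|\Delta\|\le4d^2q$ by (10). Therefore

$$\|\Delta K\|\le dqh+4d^3qh\le\varepsilon/2.$$

We have $QQ'^{-1}Q=Q+\Delta+\Delta Q'^{-1}\Delta$. Using (10), we obtain for $\hat u\in\mathcal U$

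$$\hat u^TQQ'^{-1}Q\hat u\le\hat u^TQ\hat u+\Big(\frac\varepsilon2+\frac{\varepsilon^2}4\Big)\|\hat u\|^2\le(1+\varepsilon)\hat u^TQ\hat u.$$

Take $R=R(S)$, $R'=R(S')$ and $\hat u=E^Tu$. The left side above is the maximum over $x$ of the left side of (9), and $\hat u^TQ\hat u=u^TRu$. Lemma 5 gives $f(R(S'))\le(1+\varepsilon)f(R(S))$. In particular, $S'$ is feasible.

*Running time.* In Step 2(a), symmetric Gaussian elimination writes $R(S_0)=\sum_{j=1}^\ell\omega_jl_jl_j^T$ with rational $l_j$ and $\omega_j>0$. The columns of $E$ are $2^{e_j}l_j$, where the integers $e_j$ satisfy $4^{e_j}\le\omega_j<4^{e_j+1}$.

There are $O(q^d)$ sets $S_0$. For each there are $O(h^{-dr})$ grid matrices, and for each grid matrix there are $O((q/h)^{dr})$ possible rounded sums. Step 2(c) processes the sensors one at a time and keeps a cheapest set for each partial sum. The total number of table entries is $O((q/\varepsilon)^{4dr})$, and $dr\le2\nu$.

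Step 3 can be carried out exactly. Failure of detectability is an existential sentence over the reals, by the eigenvector test. For detectable $(A,R)$, Lemma 1 shows that $P(R)$ is the only matrix $P$ for which

$$P=FF^T,\qquad \Sigma=APA^T+W,\qquad (I+\Sigma R)P=\Sigma$$

has a real solution $(F,\Sigma)$. Hence a comparison of two values of $f$ is also an existential sentence. The numbers of variables and polynomials and the degrees depend only on the plant. When these are fixed, such sentences are decidable in time polynomial in the coefficient length, with an absolute exponent [11, Theorem 1.1]. The stated bound follows. □

## 5 Limitations of Sensor Selection Algorithms

### 5.1 Lower Bound on the Running Time

We use ETH in the following form. There is a constant $\sigma>0$ such that no deterministic algorithm decides in time $O(2^{\sigma N})$ whether a CNF formula is satisfiable, given that it has $N$ variables, at most three literals per clause and at most three occurrences of each variable. This follows from the usual form by the sparsification lemma [9] and the linear-size splitting of variables in [12].

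Tight lower bounds are known for subset sum with unrestricted vectors (see [5]). Problem 2 permits only rank-one matrices, so we need a reduction in which each item occupies a single row or a single column.

**Theorem 3** *Assume ETH. There is an absolute constant $\gamma>0$ such that the following holds for every plant and criterion with $\nu>0$, and every constant $c'$. No deterministic algorithm finds a $(1+\varepsilon)$-approximate selection in time $O(\varepsilon^{-\gamma\nu}L^{c'})$, even for scalar sensors, $V=I$ and identical costs.*

**PROOF.** Consider a formula as above, with no empty clause. We distribute it over the cells of an $m_1\times m_2$ array.

*Placement.* Assign each variable to a row, with at most $\lceil N/m_1\rceil$ variables in each row. Each clause will be assigned to a column. An occurrence of a variable in a clause then belongs to the cell where their row and column meet. Put

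$$\tau=\big\lfloor9\lceil N/m_1\rceil/m_2\big\rfloor+1,$$

and call a cell full if it holds at least $\tau$ occurrences.

Assign the clauses one at a time. A row holds at most $3\lceil N/m_1\rceil$ occurrences, so it always has fewer than $m_2/3$ full cells. A clause involves at most three rows. Hence some column has no full cell in these rows, and we assign the clause to it. In the end each cell holds at most $\tau+2$ occurrences.

*Equations.* Introduce binary unknowns $x_v$ for each variable $v$, $y_\omega$ for each occurrence $\omega$, and $s_j,s_j'$ for each clause $j$. There are at most $10N$ unknowns. For each occurrence $\omega$ of $v$, place the equation $x_v-y_\omega=0$ in the cell of $\omega$. For each clause $j$, place the equation

$$\sum_{\omega\text{ positive in }j}y_\omega+\sum_{\omega\text{ negated in }j}(1-y_\omega)+s_j+s_j'=3$$

in the cell of its first occurrence. These equations have a binary solution if and only if the formula is satisfiable. The largest number $\chi$ of equations in a cell satisfies

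$$\chi\le2(\tau+2)\le\frac{18N}{m_1m_2}+24\le\frac{108N}{\nu}+24.$$

Within each cell, move the constants to the right and add the equations with weights $1,4,4^2,\dots$. At a binary point, the two sides of each original equation differ by an integer of absolute value at most three. Hence the combined equation holds only if all its constituents hold, since otherwise the first nonzero difference would be divisible by four.

We obtain one equation between $m_1\times m_2$ integer matrices, with all coefficients and right sides bounded by $4^\chi$. The coefficient matrix of $x_v$ is supported on one row. That of every other unknown is supported on one column. Thus this is an instance of Problem 2.

*Reduction.* Apply Lemma 4 with $\Lambda=\max\{\lceil\Lambda_0\rceil,10N,4^\chi\}=O(2^{216N/\nu})$. Let $1/\varepsilon=c_3\Lambda^{32}$, where $c_3\ge(f(I)+c_1)/c_1$ is a fixed integer. The input length is polynomial in $N$, and $1/\varepsilon=O(2^{6912N/\nu})$.

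If the formula is satisfiable, every $(1+\varepsilon)$-approximate selection has value at most $f(I)+2c_1\Lambda^{-32}$. By Lemma 4(ii), it yields a satisfying assignment, which we can check. An algorithm as in the statement would therefore decide satisfiability in time $2^{6912\gamma N}$ times a polynomial in $N$. For $\gamma=\sigma/7000$, this contradicts ETH. □

**Remark 2** Let $W\succ0$, $n\ge2$ and $A\neq0$. For independent noises and under ETH, Theorems 2 and 3 show that the best exponent of $1/\varepsilon$ is $\Theta(n^2)$ for the posteriori problem and $\Theta(n\operatorname{rank}A)$ for the priori problem, with absolute constants. Stability and conditioning do not affect the order of the exponent.

### 5.2 Correlated Sensor Noises

We now allow any $V\succ0$. For a plant with $r\ge1$, define

$$\rho=\begin{cases}\operatorname{trace}\Sigma(0)/\operatorname{trace}W&\text{for the priori problem with }A\text{ stable},\\ \infty&\text{otherwise},\end{cases}$$

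where the traces refer to the original plant. In the notation of (2), $\rho=f(0)/\kappa>1$.

The following proof uses the exact cover mechanism of [14], in which disturbances are cancelled by combining measurements. We place the disturbances in the sensor noise, so that the plant is left unchanged.

**Theorem 4** *Fix a plant and a criterion with $r\ge1$, and allow arbitrary $V\succ0$. If $\rho<\infty$, every selection within the budget is a $\rho$-approximation. For every constant $1\le\rho'<\rho$, finding a $\rho'$-approximation is NP-hard, even with identical costs and $d$ outputs per sensor.*

**PROOF.** The first claim follows from $\kappa\le f(R)\le f(0)$.

For the second, let $t\downarrow0$. Since $P(I/t)\preceq tI$, we have $f(I/t)\to\kappa$. We also have $f(tI)\to f(0)$. To see this, note that the iterates (1) are continuous in $R$ and increase to their limit. At $R=0$ they equal $\sum_{j<k}A^jW(A^T)^j$. These sums converge to $\Sigma(0)$ if $A$ is stable, and are unbounded otherwise, by controllability. Hence $\liminf f(tI)\ge f(0)$, and monotonicity gives the reverse inequality. We can therefore fix a rational $t>0$ with

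$$f(tI)>\rho'f(I/t).$$

Consider an instance of the NP-complete problem of exact cover by 3-sets [7], with $3p$ elements and triples $T_1,\dots,T_m$. Choose an integer $\mu$ of polynomial size with $\mu^2\ge(p+1)/t$. Let $\xi_e$, for each element $e$, and $\zeta_0,\dots,\zeta_m$ be independent white Gaussian processes with covariance $I_d$. Define the sensors

$$y_0=x+\mu\sum_e\xi_e+\mu^{-1}\zeta_0,\qquad y_i=\mu\sum_{e\in T_i}\xi_e+\mu^{-1}\zeta_i,\quad i=1,\dots,m.$$

Their noise covariance is rational and positive definite. The costs are one and the budget is $p+1$.

Suppose $S$ consists of sensor $0$ and an exact cover. Subtracting the other selected outputs from $y_0$ gives $x$ plus noise of covariance $(p+1)\mu^{-2}I\preceq tI$. The Gauss–Markov theorem gives $R(S)\succeq I/t$.

If $S$ omits sensor $0$, then $R(S)=0$. If $S$ contains sensor $0$ but its triples miss an element $e$, then $\xi_e$ appears only in $y_0$. In that case $V_S\succeq\mu^2C_SC_S^T$, so $R(S)\preceq\mu^{-2}I\preceq tI$.

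Thus, when an exact cover exists, every $\rho'$-approximate selection consists of sensor $0$ and at most $p$ triples covering all $3p$ elements. These triples form an exact cover. □

**Remark 3** For the scalar plant $A=a$, $W=1$ with $0<|a|<1$, the threshold is $1/(1-a^2)$ for the priori problem and is infinite for the posteriori problem. Letting $a$ approach one recovers, with one state and correlated noises, the statement of [14] that no constant factor is achievable for stable plants and identical costs. It also shows that, with correlated noises, no polynomial-time algorithm can guarantee a smaller constant than the bound of [15, Corollary 1] on these plants, unless P = NP.

## 6 Conclusion

We classified the priori and posteriori KFSS problems one plant at a time, for nonsingular sensor noise. With independent noises and identical costs, the problem is solvable in polynomial time when $\nu=r(d-1)$ vanishes and is NP-hard otherwise. In the hard case there is a fully polynomial approximation scheme, and under ETH the best exponent of $1/\varepsilon$ is $\Theta(\nu)$. With correlated noises and $r\ge1$, it is NP-hard to achieve any constant ratio below the trivial one.

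Two questions remain open. The first is the exact constant in the exponent. The second is which plants remain hard when the sensor directions are restricted, since our reduction chooses these directions freely.

## References

[1] B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

[3] L. Ballotta, G. Joseph, W. Abbas, S. M. Fosson, C. R. Murthy, M. Nagahara, A. Olshevsky, K. Poe, and R. Vidal. Sparsity in control problems: Recent trends and open challenges. *arXiv:2610.09787*, 2026.

[4] N. Bansal and Y. Xu. Hardness of A/E-design under partition constraints. *arXiv:2608.05468*, 2026.

[5] K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. *arXiv:2603.12999*, 2026.

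[6] A. Brown, A. Laddha, and M. Singh. Fast algorithms for maximizing the minimum eigenvalue in fixed dimension. *Operations Research Letters*, 57:107186, 2024.

[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[8] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22(4):463–468, 1975.

[9] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[10] T. Kailath, A. H. Sayed, and B. Hassibi. *Linear Estimation*. Prentice Hall, 2000.

[11] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals. Part I. *Journal of Symbolic Computation*, 13(3):255–299, 1992.

[12] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89, 1984.

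[13] C. Yang, J. Wu, X. Ren, W. Yang, H. Shi, and L. Shi. Deterministic sensor selection for centralized state estimation under limited communication resource. *IEEE Transactions on Signal Processing*, 63(9):2336–2348, 2015.

[14] L. Ye, N. Woodford, S. Roy, and S. Sundaram. On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. *IEEE Transactions on Automatic Control*, 66(5):2146–2161, 2021.

[15] H. Zhang, R. Ayoub, and S. Sundaram. Sensor selection for Kalman filtering of linear dynamical systems: Complexity, limitations and greedy algorithms. *Automatica*, 78:202–210, 2017.

[16] K. Zhou and S. I. Roumeliotis. Optimal motion strategies for range-only constrained multisensor target tracking. *IEEE Transactions on Robotics*, 24(5):1168–1185, 2008.
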